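# A Short Proof of the Pathwise Recursion for Robust Multiarmed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust bandit problem of Kim and Lim (2016), a decision maker plays against an adversary ("nature") who may change the transition probabilities at a cost proportional to relative entropy. Their main theorem solves, in closed form, the problem faced by an adversary who sees the whole sample path. This makes it possible to bound the worst-case value of a policy by simulation. We prove the theorem with one telescoping sum: the cost of any strategy for nature equals the claimed optimal value plus a weighted sum of relative entropies. The argument uses no dynamic programming, Lagrange multipliers, or duality theorem. It also shows that the worst-case response is unique and gives the exact loss in the performance bound. Short proofs of the robust Bellman equation and of the project-by-project retirement property are included.

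*Keywords*: bandit problems; robust control; relative entropy; information relaxation

## 1. Introduction

A scheduling policy for a bandit problem is computed from a model, and the model may be wrong. How much can such a policy be trusted to earn? In the robust formulation of Kim and Lim (2016), the answer is the value of a control problem for nature, whose state space grows exponentially with the number of arms.

Kim and Lim bound this value from below by showing nature a simulated path in advance and charging a penalty for the use of that information. What remains on each path is a deterministic problem in which nature's decisions at different stages multiply one another. Their Theorem 3 solves it by a scalar recursion. We call this their main theorem, since their Theorems 1 and 2 are quoted from earlier work. The goal of this paper is to prove it as directly as possible.

### 1.1. Relevant Literature

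Two lines of work bear on our argument. The first concerns information relaxation, which is due to Rogers (2007) and Brown et al. (2010). Haugh and Wang (2014) apply it to zero-sum games, and Brown and Smith (2022) give a survey. Pathwise recursions for general convex dynamic programs are studied through convex conjugates by Bender et al. (2017, 2018); see also Bender et al. (2016, §4).

The only proof of the theorem itself that we know is that of Kim and Lim (2016, Appendix D). It writes the dynamic programming equations of the pathwise problem and factors out the state. It then appeals to convexity, forms a Lagrangian, solves two families of first-order conditions, eliminates the multiplier, and substitutes back. One could shorten it by quoting the variational formula for relative entropy at each stage, but that would keep the dynamic program and move the minimization into a citation. Our proof needs neither.

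The second line of work expresses a loss from suboptimality as a relative entropy. This is the standard way to prove the variational formula (Dupuis and Ellis 1997, Proposition 1.4.2). Multistage versions are known for entropy-regularized Markov decision processes (Mei et al. 2020; O'Donoghue 2022, Corollary 1). These identities are the closest precedent for our argument, and we do not claim the device as new. Our observation is that it works on a single path, where the weights are not probabilities, once the information penalty and the continuation value are merged into one vector. That vector has the form of a doubly robust estimate (Dudík et al. 2011).

Finally, Kim and Lim take the robust Bellman equation from González-Trejo et al. (2003); see also Zhang et al. (2023). Our proof of it is the usual contraction and verification argument, which goes back to Shapley (1953). Their value function inequality is a robust version of a lemma of Tsitsiklis (1986). We keep the comparison function used in those two papers and apply it directly at the fixed point.

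### 1.2. Summary of Contributions

Theorem 1 below contains every assertion of Theorem 3 of Kim and Lim, under the same hypotheses. Its proof (Appendix A) averages one equation and sums the result over time. The only inequality used is the nonnegativity of relative entropy.

The conclusion is also stronger. It evaluates every strategy of nature, and so yields uniqueness of the worst-case response and an exact formula for the loss in the lower bound (Corollary 1).

For completeness, we also prove their two structural results, Theorem 2 and Proposition 4, which appear here as Propositions 1 and 2. The main proof does not depend on them, and no result of Kim and Lim is assumed anywhere.

### 1.3. Outline of Paper

The model is recalled in §2. The main theorem and the performance bound are stated in §3, and the structural results in §4. We conclude in §5. Proofs are in the appendices.

## 2. A Robust Multiarmed Bandit Formulation

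There are $p$ projects with a finite state space $\mathcal X$, a retirement payment $M\in\mathbb R$, and a discount factor $\alpha\in(0,1)$. Project $i$ has rewards $r^i(\cdot)$, nominal transition probabilities $\rho^i(\cdot,\cdot)$, and an ambiguity parameter $\theta^i>0$. For $x\in\mathcal X^p$, we write $(x^{i-},j)$ for $x$ with its $i$th coordinate replaced by $j$.

*Relative Entropy.* Let $\nu$ and $\mu$ be distributions on $\mathcal X$ with $\nu\ll\mu$. Summing over the support of $\mu$, with $0\log0=0$, put

$$
\mathcal R(\nu\mid\mu)\triangleq\sum_j\nu(j)\log\frac{\nu(j)}{\mu(j)}
=\sum_j\mu(j)\,\varphi\!\left(\frac{\nu(j)}{\mu(j)}\right),
\qquad \varphi(t)=t\log t-t+1 .
$$

Since $\varphi(1)=0$ and $\varphi(t)>0$ for all other $t\ge0$,

$$
\mathcal R(\nu\mid\mu)\ge0,\quad\text{with equality if and only if }\nu=\mu. \tag{1}
$$

*The Game.* At stage $n$, the decision maker picks $i_n=\pi_n(X_n)$, which is a project or retirement. Retirement pays $c_n=M$ and ends the game; its time is denoted by $\tau$. If project $i$ is picked, nature picks a distribution $\nu_n=\gamma_n(X_n,i)$ for that project's next state. The other projects stay where they are, and the payoff is

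$$
c_n=r^i(X_n^i)+\theta^i\,\mathcal R\big(\nu_n\mid\rho^i(X_n^i,\cdot)\big).
$$

We require $\nu_n\ll\rho^i(X_n^i,\cdot)$, since any other choice costs nature an infinite amount. Define

$$
J(x;\pi,\gamma)\triangleq\mathbb E_{\pi,\gamma}\Big[\sum_{n\le\tau}\alpha^nc_n\,\Big|\,X_0=x\Big],
\qquad V_\pi\triangleq\inf_\gamma J(\cdot\,;\pi,\gamma),
\qquad V\triangleq\sup_\pi V_\pi .
$$

We write $\mathbb E_\pi$ for expectation under $\pi$ and the nominal transitions, with $X_0=x$.

## 3. Performance Evaluation

We seek a lower bound on $V_\pi$ that can be simulated. Kim and Lim take $\pi$ to be the robust Gittins index policy, but nothing below depends on that choice.

### 3.1. Nature's Pathwise Problem

Fix a function $h:\{1,\dots,p\}\times\mathcal X\to\mathbb R$ and a path $(x_0,i_0,\dots,x_\tau,i_\tau)$ ending in retirement. For $n<\tau$, abbreviate

$$
r_n=r^{i_n}(x_n^{i_n}),\quad
\theta_n=\theta^{i_n},\quad
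\rho_n=\rho^{i_n}(x_n^{i_n},\cdot),\quad
h_n=h(i_n,\cdot),\quad
s_n=x_{n+1}^{i_n}.
$$

The path comes from the nominal model, so $\rho_n(s_n)>0$.

Nature chooses likelihood ratios $\mathbf y=(y_n)$. These are *admissible* if each $y_n:\mathcal X\to[0,\infty)$ makes $\nu_n\triangleq y_n\rho_n$ a probability distribution. The cost at stage $n$ is

$$
\ell_n(y_n)\triangleq r_n+\theta_n\mathcal R(\nu_n\mid\rho_n)
-\alpha\Big[y_n(s_n)h_n(s_n)-\sum_j\nu_n(j)h_n(j)\Big], \tag{2}
$$

where the bracket is the information penalty. Starting at stage $k$ with weight $q_k=q\ge0$, set $q_{n+1}=q_ny_n(s_n)$ and

$$
F_k(q,\mathbf y)\triangleq\sum_{n=k}^{\tau-1}\alpha^{n-k}q_n\ell_n(y_n)+\alpha^{\tau-k}q_\tau M,
\qquad
W_k(q)\triangleq\inf_{\mathbf y}F_k(q,\mathbf y). \tag{3}
$$

This is problem (43) of Kim and Lim. We discount to stage $k$, as their equations (44) and (D1) do. Their display (43) discounts to stage $0$, which only multiplies the objective by $\alpha^k$.

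### 3.2. Nature's Policy

The path reveals a continuation value $f_{n+1}$ for just one successor state, $s_n$. For the others we have only the guess $h_n$. It is natural to keep the guess and correct it at $s_n$ by the observed error, divided by the probability of observing it. The theorem says that nature should tilt $\rho_n$ exponentially against the resulting vector $g_n$.

**Theorem 1** (Kim and Lim 2016, Theorem 3, with an exact remainder). *Let $f_\tau=M$. For $n=\tau-1,\dots,0$, define*

$$
g_n(j)=h_n(j)+\mathbf 1\{j=s_n\}\,\frac{f_{n+1}-h_n(s_n)}{\rho_n(s_n)}, \tag{4}
$$

$$
y_n^*(j)=\beta_ne^{-\alpha g_n(j)/\theta_n},
\qquad
f_n=r_n+\theta_n\log\beta_n, \tag{5}
$$

*where $\beta_n=\big(\sum_j\rho_n(j)e^{-\alpha g_n(j)/\theta_n}\big)^{-1}$ makes $\nu_n^*\triangleq y_n^*\rho_n$ a probability distribution. Then, for all $0\le k\le\tau$, $q\ge0$, and admissible $\mathbf y$,*

$$
F_k(q,\mathbf y)=qf_k+\sum_{n=k}^{\tau-1}\alpha^{n-k}q_n\theta_n\,\mathcal R(\nu_n\mid\nu_n^*). \tag{6}
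$$

*Consequently, $W_k(q)=qW_k(1)=qf_k$, the optimal value on the path is $W_0(1)=f_0$, and $\mathbf y^*$ is a worst-case response. If $q>0$, every minimizer has $\nu_n=\nu_n^*$ for $k\le n<\tau$.*

*Proof.* See Appendix A. □

To compare with the original statement, note that $g_n(j)=h_n(j)$ for $j\ne s_n$, while

$$
g_n(s_n)=\frac{f_{n+1}-h_n(s_n)\,(1-\rho_n(s_n))}{\rho_n(s_n)}.
$$

Thus (5) is exactly the response (45) and the recursion (44) of Kim and Lim.

### 3.3. Lower Bound

Averaging (6) over paths gives the performance bound, together with the amount by which it falls short.

**Corollary 1.** *Suppose that $\pi$ retires with probability one under the nominal model. Given a policy $\gamma$ for nature, let $\nu_n=\gamma_n(X_n,i_n)$, let $\mathbf y$ be the corresponding likelihood ratios, and let $q_0=1$. Then $\mathbb E_\pi[f_0]$ is well defined in $[-\infty,\infty)$, and*

$$
J(x;\pi,\gamma)-\mathbb E_\pi[f_0]
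=\mathbb E_\pi\Big[\sum_{n<\tau}\alpha^nq_n\theta_n\,\mathcal R(\nu_n\mid\nu_n^*)\Big]. \tag{7}
$$

*In particular, $\mathbb E_\pi[f_0]\le V_\pi(x)$ for every $h$.*

*Proof.* See Appendix B. □

When $\gamma$ is a best response to $\pi$, the left side of (7) is the error of the bound. The error is therefore the discounted relative entropy between what nature does without foresight and what it does with it.

### 3.4. Numerical Example

The identity can be checked by hand. Take $\tau=1$, $\mathcal X=\{1,2\}$, $\rho_0=(\tfrac12,\tfrac12)$, $s_0=1$, $r_0=0$, $h=0$, $\theta_0=1$, $\alpha=\tfrac12$, and $M=\log3$. Then $g_0=(2\log3,0)$, $\nu_0^*=(\tfrac14,\tfrac34)$, and $f_0=\log\tfrac32$. If nature keeps the nominal model, its cost is $\alpha M=\tfrac12\log3$. In agreement with (6),

$$
f_0+\mathcal R(\rho_0\mid\nu_0^*)=\log\tfrac32+\tfrac12\log\tfrac43=\tfrac12\log3 .
$$

## 4. Value Function and Robust Dynamic Programming

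The same calculation applies to the original game. For $u:\mathcal X^p\to\mathbb R$, let

$$
H^i(x,u)\triangleq r^i(x^i)-\theta^i\log\sum_j\rho^i(x^i,j)\,e^{-\alpha u(x^{i-},j)/\theta^i},
\qquad
Tu(x)\triangleq\max\Big\{M,\max_iH^i(x,u)\Big\}.
$$

**Proposition 1** (Kim and Lim 2016, Theorem 2). *For every $u$,*

$$
H^i(x,u)=r^i(x^i)+\min_\nu\Big\{\alpha\sum_j\nu(j)u(x^{i-},j)+\theta^i\mathcal R\big(\nu\mid\rho^i(x^i,\cdot)\big)\Big\}. \tag{8}
$$

*The value function $V$ is the unique solution of $V=TV$, and $T^Nu\to V$ for every $u$. Any policy that always attains the maximum in $TV$ is optimal.*

For a set $A$ of projects, let $V^A(x)$ be the value when only those projects and retirement are available. It depends only on the coordinates in $A$, and $V^\emptyset=M$.

**Proposition 2** (Kim and Lim 2016, Proposition 4, for arbitrary disjoint sets). *If $A\cap B=\emptyset$, then*

$$
V^A\le V^{A\cup B}\le V^A+V^B-M. \tag{9}
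$$

*Moreover, some optimal policy abandons each project $i$ for good once $V^{\{i\}}(x)=M$, and retires exactly when all projects have been abandoned.*

Taking $B=\{i\}$ and $A$ its complement gives inequality (26) of Kim and Lim. The two propositions are proved in Appendices C and D.

## 5. Concluding Remarks

Nature's pathwise objective is a constant plus a nonnegative combination of relative entropies, and one strategy makes all of them vanish. Linearity in $q$, the optimal value, and the worst-case response can all be read from this identity. We have worked with finite state spaces, which is the setting in which the theorem is stated. The identity does not say how to choose $h$, but (7) gives an exact measure of the quality of any choice.

## Appendix A. Proof of Theorem 1

By (5), $\theta_n\log y_n^*(j)=f_n-r_n-\alpha g_n(j)$. Average this equation with respect to $\nu_n$, using (4) and $\nu_n(s_n)/\rho_n(s_n)=y_n(s_n)$:

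$$
\theta_n\sum_j\nu_n(j)\log y_n^*(j)
=f_n-r_n-\alpha\sum_j\nu_n(j)h_n(j)-\alpha y_n(s_n)\big(f_{n+1}-h_n(s_n)\big).
$$

Subtract both sides from $\theta_n\mathcal R(\nu_n\mid\rho_n)$. Since $\nu_n^*=y_n^*\rho_n$, the definition (2) gives

$$
\theta_n\mathcal R(\nu_n\mid\nu_n^*)=\ell_n(y_n)+\alpha y_n(s_n)f_{n+1}-f_n .
$$

Multiply by $\alpha^{n-k}q_n$ and sum over $k\le n<\tau$. Because $q_ny_n(s_n)=q_{n+1}$, the terms in $f$ telescope to $\alpha^{\tau-k}q_\tau M-qf_k$. This is (6).

By (1), the sum in (6) is nonnegative and vanishes at $\mathbf y^*$. Hence $W_k(q)=qf_k$, and $\mathbf y^*$ attains this value.

For uniqueness, let $q>0$ and suppose that $n\ge k$ is the first stage with $\nu_n\ne\nu_n^*$. Then $q_n=q\prod_{m=k}^{n-1}y_m^*(s_m)>0$, so the stage-$n$ term in (6) is positive and $\mathbf y$ is not a minimizer. □

## Appendix B. Proof of Corollary 1

On $\{\tau\ge n\}$, the weight $q_n$ is the probability of the first $n$ transitions under $\gamma$ divided by their nominal probability. Hence, for every function $Z$ of $X_0,\dots,X_n$,

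$$
\mathbb E_\pi\big[q_nZ\,\mathbf 1\{\tau\ge n\}\big]=\mathbb E_{\pi,\gamma}\big[Z\,\mathbf 1\{\tau\ge n\}\big]. \tag{B1}
$$

The costs $\ell_n(y_n)$ are uniformly bounded, because $\mathcal X$ is finite and $y_n\le1/\rho_n$ on the support of $\rho_n$. By (B1) with $Z=1$, the stage-$n$ term of $F_0(1,\mathbf y)$ has expected absolute value $O(\alpha^n)$. Thus $F_0(1,\mathbf y)$ is integrable and can be integrated term by term.

Given $X_0,\dots,X_n$ with $n<\tau$, the state $s_n$ has nominal law $\rho_n$, so the bracket in (2) has conditional mean zero. Applying (B1) to the remaining terms gives

$$
\mathbb E_\pi[F_0(1,\mathbf y)]=J(x;\pi,\gamma).
$$

By (6), $f_0$ is the integrable variable $F_0(1,\mathbf y)$ minus a nonnegative one. Taking expectations gives (7), and taking the infimum over $\gamma$ gives the bound. □

## Appendix C. Proof of Proposition 1

Given $x$, $i$, and $u$, define the probability distribution

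$$
\nu^u(j)=\rho^i(x^i,j)\exp\Big\{\big(H^i(x,u)-r^i(x^i)-\alpha u(x^{i-},j)\big)/\theta^i\Big\}.
$$

Taking logarithms and averaging with respect to any $\nu\ll\rho^i(x^i,\cdot)$ gives

$$
r^i(x^i)+\theta^i\mathcal R\big(\nu\mid\rho^i(x^i,\cdot)\big)+\alpha\sum_j\nu(j)u(x^{i-},j)
=H^i(x,u)+\theta^i\mathcal R(\nu\mid\nu^u). \tag{C1}
$$

Together with (1), this proves (8).

Each $H^i$ is nondecreasing in $u$, and $H^i(x,u+a)=H^i(x,u)+\alpha a$ for constants $a$. Hence $T$ is monotone and is an $\alpha$-contraction in the maximum norm. It has a unique fixed point $v$, and $T^Nu\to v$ for every $u$.

Fix $\pi$ and $\gamma$. Put $\Delta_n=v(X_n)-H^{i_n}(X_n,v)$, where $H^{\text{retire}}\triangleq M$. Put $D_n=\theta^{i_n}\mathcal R(\nu_n\mid\nu^v)$ for $n<\tau$, with $\nu^v$ formed at $(X_n,i_n)$, and $D_\tau=0$. Both sequences are nonnegative and bounded. On $\{\tau\ge n\}$, we have

$$
c_n+\alpha\,\mathbb E_{\pi,\gamma}\big[v(X_{n+1})\mathbf 1\{\tau>n\}\mid X_0,\dots,X_n\big]-v(X_n)=D_n-\Delta_n ,
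$$

by (C1) if $n<\tau$ and by definition if $n=\tau$. Multiplying by $\alpha^n\mathbf 1\{\tau\ge n\}$, taking expectations, and summing gives

$$
J(x;\pi,\gamma)=v(x)+\mathbb E_{\pi,\gamma}\Big[\sum_{n\le\tau}\alpha^n(D_n-\Delta_n)\Big].
$$

A policy attaining the maximum in $Tv$ has $\Delta_n=0$, so it earns at least $v(x)$ against every $\gamma$. The response $\nu^v$ has $D_n=0$, so it holds every $\pi$ to at most $v(x)$. Therefore $V=v$, and such a policy is optimal. □

## Appendix D. Proof of Proposition 2

Let $T$ now denote the operator for the projects in $A\cup B$. Adding projects enlarges the maximum, so $TV^A\ge V^A$. Iterating $T$ gives $V^{A\cup B}\ge V^A$.

Next let $U=V^A+V^B-M$. Since $V^A,V^B\ge M$, we have $U\ge M$. For $i\in A$, the function $V^B$ does not depend on $x^i$, so

$$
H^i(x,U)=H^i(x,V^A)+\alpha\big(V^B(x)-M\big)\le V^A(x)+V^B(x)-M=U(x).
$$

The case $i\in B$ is symmetric. Thus $TU\le U$, and iterating gives $V^{A\cup B}\le U$. This proves (9).

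For the last claim, fix $x$ and let $A=\{i:V^{\{i\}}(x)>M\}$. Removing the other projects one at a time, (9) gives $V(x)=V^A(x)$. If $A$ is empty, then $V(x)=M$ and retirement is optimal. Otherwise $V^A(x)>M$ by (9), so for some $i\in A$,

$$
V(x)=H^i(x,V^A)\le H^i(x,V)\le V(x).
$$

By Proposition 1, choosing such an $i$ in every such state is optimal. A project outside $A$ is not played, so its state does not change and it is never played again. □
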